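\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the topology of the set of null controls\\ of semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lemoine and M\"unch construct a null control for the equation $\partial_ty-\Delta y+g(y)=f1_\omega$ as one zero of a non convex least-squares functional. We study the shape of the set of all null controls. In dimension one, let $g\in C^1(\R)$ vanish at $0$ and satisfy either $|g'(r)|\le\alpha+\beta\ln^{3/2}(1+|r|)$ or the one-sided bound $rg(r)\ge-C(1+r^2\ln(2+|r|))$, which allows absorption of arbitrary growth. We prove that, whenever it is non-empty, the set of null controls is path connected with trivial homotopy groups, and the zero set of the functional is homeomorphic to a Hilbert space. Moreover, a null control can be chosen continuously with respect to the initial datum and the control time, on the whole set where one exists. In dimension two the picture changes. For the Allen--Cahn equation on a disc, with a linear coefficient slightly above the second eigenvalue and a small centered control region, we exhibit a non-empty set of null controls which is not contractible, and we prove that no such continuous choice exists.
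\end{abstract}

\textbf{AMS Classifications:} 35K58, 93B05, 35B05, 58B05.

\textbf{Keywords:} Semilinear heat equation, Null controllability, Least-squares functional, Total positivity, Continuous selection.

\section{Introduction}

Let $\Omega$ be the interval $(0,1)$ or the unit disc of $\R^2$. Given a non-empty open set $\omega\subset\subset\Omega$ and a time $T>0$, write $Q_T=\Omega\times(0,T)$, $q_T=\omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. This paper deals with the system
\begin{equation}\label{heat}
\left\{
\begin{aligned}
&\partial_ty-\Delta y+g(y)=f1_\omega\quad\textrm{in } Q_T,\\
&y=0\ \textrm{ on }\Sigma_T,\qquad y(\cdot,0)=u_0\ \textrm{ in }\Omega,
\end{aligned}
\right.
\end{equation}
with $u_0\in H^1_0(\Omega)$ and $f\in L^2(q_T)$. We always assume that $g\in C^1(\R)$ and $g(0)=0$. On the disc, $g$ will be a cubic polynomial. A function $f$ is a \emph{null control} if the solution exists on $[0,T]$ and $y(\cdot,T)=0$. We denote by $\Z(u_0,T)\subset L^2(q_T)$ the set of null controls, and we put
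$$
\Nc:=\{(u_0,T)\in H^1_0(\Omega)\times(0,\infty)\ :\ \Z(u_0,T)\neq\emptyset\}.
$$

Much is known about $\Nc$. Fern\'andez-Cara and Zuazua \cite{FZ} obtained global null controllability for nonlinearities with $g(r)=o(|r|\ln^{3/2}|r|)$ at infinity. For $g(r)=Kr\ln^p(2+|r|)$, this was recently extended to $p<2$ by Le Balc'h \cite{LB}, and to $p=2$ by Chorfi, Et-tahri and Maniar \cite{CEM}. L\"u and Wang \cite{LW} treated a cubic source in dimension one, with a boundary control. In the opposite direction, a strong absorption such as $g(r)=r\ln^p(1+|r|)$ with $p>2$ prevents large data from being driven to zero in short time \cite{AT}.

A second line of work, which includes \cite{LM,ELM}, aims at computing an element of $\Z(u_0,T)$. For $\Omega=(0,1)$, Lemoine and M\"unch \cite{LM} use two Carleman weights $\rho(s)$ and $\rho_0(s)$, which blow up at $t=T$ and depend on a parameter $s\ge s_0=s_0(\omega,T)$. On the affine Hilbert space
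$$
\begin{aligned}
\A(s):=\big\{(y,f):\ &\rho y\in L^2(Q_T),\ \rho_0f\in L^2(q_T),\ \rho_0(\partial_ty-\partial_{xx}y)\in L^2(Q_T),\\
&y=0\textrm{ on }\Sigma_T,\ y(\cdot,0)=u_0\big\}
\end{aligned}
$$
they minimize the functional
$$
E(s,y,f):=\tfrac12\big\|\rho_0\big(\partial_ty-\partial_{xx}y+g(y)-f1_\omega\big)\big\|^2_{L^2(Q_T)}.
$$
Their growth hypothesis is the following.
\begin{enumerate}[label=$\bf (H_2)$,leftmargin=1.5cm]
\item\label{H2} There are $\alpha,\beta\ge0$ such that $|g'(r)|\le\alpha+\beta\ln^{3/2}(1+|r|)$ on $\R$.
\end{enumerate}

\begin{theorem}[\cite{LM}]\label{thLM}
Let $\Omega=(0,1)$. Suppose that \ref{H2} holds with $\beta$ small and that $g'$ is uniformly H\"older continuous. Then, for each $u_0\in H_0^1(\Omega)$ and a suitable $s$, a damped Newton sequence converges in $\A(s)$ to a zero of $E(s,\cdot)$.
\end{theorem}

It is stressed in \cite{LM} that $E$ is not convex and has many zeros, and yet that its critical points are zeros when $s$ is large compared with the potential $g'(y)$. This leads us to the following question.
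\begin{quote}
\emph{What is the shape of the zero set of $E$? Can every null control be deformed, through null controls, into the one that the algorithm selects? When the growth condition is dropped, can a null control still be selected continuously from the data?}
\end{quote}
The absence of spurious critical points does not answer it. The function $|e^z-1|^2$ has none on $\mathbb C$, and its zero set has infinitely many components. We give a name to the object sought in the last part of the question.

\begin{defi}
A \emph{continuous control law} is a continuous map $\Nc\to L^2(\omega\times(0,\infty))$ which sends each $(u_0,T)$ to an element of $\Z(u_0,T)$, extended by zero for $t>T$.
\end{defi}

The answer depends on the dimension. In dimension one, we assume either \ref{H2}, with arbitrary $\alpha$ and $\beta$, or the following one-sided condition.
\begin{enumerate}[label=$\bf (H_-)$,leftmargin=1.5cm]
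\item\label{Hm} There is $C>0$ such that $rg(r)\ge-C\big(1+r^2\ln(2+|r|)\big)$ on $\R$.
\end{enumerate}
This condition excludes blow-up but puts no limit on the absorption. It covers $r^3-\mu r$, $e^r-1$ and the non controllable examples of \cite{AT}. Under either hypothesis, we prove the following for every $(u_0,T)\in\Nc$: each compact subset of $\Z(u_0,T)$ can be contracted to a point in $\Z(u_0,T)$, and the zero set of $E$ is homeomorphic to $\ell^2$ (Theorem~\ref{th1}). We also prove that a continuous control law exists (Theorem~\ref{th2}).

On the disc, we take $g(r)=r^3-\mu r$ with $\mu$ slightly above the second Dirichlet eigenvalue, and a small concentric disc for $\omega$. We find an odd initial datum which is null controllable in large time, but never by an odd control. We deduce that its set of null controls is not contractible, and that there is no continuous control law (Theorem~\ref{th3}).

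To our knowledge, these questions have not been raised for parabolic equations. The works quoted above establish the existence of a control or the convergence of a scheme. For finite dimensional systems, the homotopy type of the set of trajectories joining two points has been studied, for instance in \cite{Sar,BL}, and obstructions to continuous motion planning are the subject of \cite{Far}. Under \ref{Hm}, our proof rests on two classical ideas: the total positivity of one-dimensional diffusions \cite{KM}, which is a form of Sturm's property \cite{Ang}, and the principal representations of the Markov moment problem \cite{KN}. The main observation is that these representations exist and are unique for the \emph{nonlinear} equation. They then take the place of convex combinations.

Section~\ref{sec2} provides controls which depend continuously on the data. Section~\ref{sec3} develops the nonlinear principal representation. The one-dimensional theorems are proved in Section~\ref{sec4} and the two-dimensional one in Section~\ref{sec5}. Sections~\ref{sec6} and~\ref{sec7} contain comments and open questions.

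\paragraph{Notations.}
We set $\Y_T:=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))$ and $\Y:=\Y_\infty$. The space $\Y_T$ embeds in $C([0,T];H^1_0(\Omega))$, hence in $C(\overline{Q_T})$ in dimension one. An element of $\Y_T$ which vanishes at $t=T$ is extended by zero to an element of $\Y$. We write
$$
\F(y):=\partial_ty-\Delta y+g(y),
$$
and we call $y$ a \emph{trajectory} if $\F(y)=0$ a.e.\ outside $\omega$. Solutions of \eqref{heat} are stable in $\Y_T$ under small perturbations of $(u_0,f)$, and $\F:\Y_T\to L^2(Q_T)$ is continuous. We may therefore identify a null control with its trajectory, and regard $\Z(u_0,T)$ as a subset of $\Y$.

If $y(t)=z(0)$, the concatenation $y*_tz$ equals $y$ on $[0,t]$ and $z(\cdot-t)$ afterwards. It depends continuously on $(t,y,z)$ for the above norms, because translations are continuous in $L^2$. The local parabolic estimates and maximum principles that we use can be found in \cite{LSU}.

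\section{A controllability result with continuous dependence on the data}\label{sec2}

In this section $\Omega$ is the interval or the disc, and $d$ is its dimension. Fix a closed ball $\omega_1\subset\omega$ and a smaller concentric open ball $\omega_0$. Let $\eta\in C^2(\overline\Omega)$ be positive in $\Omega$ and zero on $\partial\Omega$, with $\max\eta=1$ and $\nabla\eta\ne0$ on $\overline\Omega\setminus\omega_0$. For $\delta,\lambda,\sigma>0$, define on $Q_\delta$
$$
\xi:=\frac{e^{\lambda(2+\eta(x))}}{t(\delta-t)},\qquad
\varpi:=\exp\Big(\sigma\Big(\frac{e^{4\lambda}}{t(\delta-t)}-\xi-\frac{4e^{4\lambda}}{\delta^2}\Big)\Big),\qquad
\nu:=\lambda^2(\sigma\xi)^{3/2}.
$$
With $\Phi(x):=\sigma\xi(x,\delta/2)$, we have
\begin{equation}\label{weights}
\varpi(x,t)\ge\varpi(x,\delta/2)=e^{-\Phi(x)},\qquad \nu\ge\lambda^2\Phi^{3/2}.
\end{equation}
In this section, norms without a subscript are taken in $L^2(Q_\delta)$.

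\begin{lemma}\label{lemlin}
There are $\lambda_0$ and $C_0$, depending only on $\Omega$ and $\omega_0$, with the following property. For $\lambda\ge\lambda_0$ and $\sigma\ge\sigma_0(\lambda,\delta)$, there is a bounded linear map $\mathcal S:\{B:\nu^{-1}\varpi B\in L^2(Q_\delta)\}\to\Y_\delta$ such that $Z=\mathcal SB$ satisfies
$$
\partial_tZ-\Delta Z=B\ \textrm{ outside }\omega_0,\qquad Z(0)=Z(\delta)=0,\qquad\|\varpi Z\|\le C_0\|\nu^{-1}\varpi B\|.
$$
\end{lemma}

\begin{proof}
The Carleman estimate of \cite{FI}, in the form given in \cite[Lemma 1.3]{FG}, states that
$$
\|\nu\varpi^{-1}q\|\le C_0\|q\|_P,\qquad \|q\|_P^2:=\|\varpi^{-1}(\partial_tq+\Delta q)\|^2+\|\nu\varpi^{-1}q1_{\omega_0}\|^2,
$$
for all $q\in C^2(\overline{Q_\delta})$ vanishing on $\Sigma_\delta$. In the completion $P$ of this space, let $p$ represent the continuous linear form $q\mapsto\int Bq$. Put $Z=-\varpi^{-2}(\partial_tp+\Delta p)$ and $v=-\nu^2\varpi^{-2}p1_{\omega_0}$. Then
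$$
\|\varpi Z\|^2+\|\nu^{-1}\varpi v\|^2=\|p\|_P^2\le C_0^2\|\nu^{-1}\varpi B\|^2,
$$
and $-\int Z(\partial_tq+\Delta q)=\int(B+v)q$ for all $q$ as above. Since $\varpi$ and $\nu^{-1}\varpi$ are bounded below, $Z$, $B$ and $v$ belong to $L^2(Q_\delta)$. Thus $Z$ is the solution in $\Y_\delta$ of the heat equation with source $B+v$, and it vanishes at both ends of the time interval.
\end{proof}

We now treat the nonlinearity as a source term, as in \cite[Section 5]{LM} and \cite{ELM}. In part (b) below, the pointwise use of the weight, normalized at $t=\delta/2$, follows \cite{LB,CEM}.

\begin{prop}\label{propC}
Let $M,\delta>0$.

\emph{(a)} There are $\varrho>0$ and a map $(\bar y,e)\mapsto z=\Cc_\delta(\bar y,e)\in\Y_\delta$, defined for $\|\bar y\|_{L^\infty(Q_\delta)}\le M$ and $e\in H^1_0(\Omega)$ with $\|e\|_\infty\le\varrho$, such that $\Cc_\delta(\bar y,0)=0$ and
\begin{equation}\label{eqz}
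\partial_tz-\Delta z+g(\bar y+z)-g(\bar y)=0\ \textrm{ outside }\omega_1,\qquad z(0)=e,\qquad z(\delta)=0.
\end{equation}
If $d=1$, this map is continuous from $L^\infty(Q_\delta)\times H^1_0(\Omega)$ to $\Y_\delta$, and its range is bounded in $L^\infty(Q_\delta)$.

\emph{(b)} If $d=1$ and \ref{H2} holds, the same is true for $\bar y=0$ and any prescribed $\varrho>0$.
\end{prop}

\begin{proof}
Given a level $N(x)>0$, let $\hat g(x,\cdot)$ equal $g$ on $[-N(x),N(x)]$ and be extended by constants. Let $L(x)$ be its Lipschitz constant. The parameters will be chosen so that
\begin{equation}\label{contr}
2C_0L\le\nu\quad\textrm{in }Q_\delta.
\end{equation}
Put $G(z):=\hat g(x,\bar y+z)-\hat g(x,\bar y)$, and let $\bar z\in\Y_\delta$ solve $\partial_t\bar z-\Delta\bar z+G(\bar z)=0$ with $\bar z(0)=e$. Choose a compact interval $J\subset(0,\delta)$ around $\delta/2$, independent of $\sigma$, on which $\varpi\le1$. Let $\chi(t)\in[0,1]$ be smooth, equal to $1$ before $J$ and to $0$ after $J$. The function $B_0:=\chi'\bar z+G(\chi\bar z)-\chi G(\bar z)$ vanishes for $t\notin J$. By \eqref{contr}, the map
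$$
Z\longmapsto-\mathcal S\big(G(\chi\bar z+Z)-G(\chi\bar z)+B_0\big)
$$
is a contraction of ratio $1/2$ for the norm $\|\varpi\,\cdot\|$. Its fixed point satisfies $\|\varpi Z\|\le2C_0\|\nu^{-1}\varpi B_0\|$. The function $z:=\chi\bar z+Z$ goes from $e$ to $0$ and solves $\partial_tz-\Delta z+G(z)=0$ outside $\omega_0$. Once the parameters are fixed, we have
\begin{equation}\label{bz}
\|\bar z\|_\infty+\|Z\|_{\Y_\delta}\le C\|e\|_\infty .
\end{equation}
If $d=1$, this bounds $\|z\|_\infty$. For fixed $Z$, the argument of $\mathcal S$ depends continuously on $(\bar y,e)$ in the weighted norm, by dominated convergence. Hence so does the fixed point, first for $\|\varpi\,\cdot\|$ and then in $\Y_\delta$.

It remains to choose the parameters so that the truncation is inactive outside $\omega_1$. We use the standard local bound: if $|\partial_tz-\Delta z|\le R^{-2}|z|$ in $D:=(\Omega\cap B(x,R))\times(0,\delta)$, then
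\begin{equation}\label{moser}
\sup_t|z(x,t)|\le C_d\big(R^{-1-d/2}\|z\|_{L^2(D)}+\|z(0)\|_\infty\big).
\end{equation}

(a) Take $N=M+1$, $\lambda=\lambda_0$, and $\sigma$ large enough for \eqref{contr}. By \eqref{bz} and \eqref{moser}, we have $|z|\le C\|e\|_\infty$ outside $\omega_1$. This is at most $1$ if $\varrho$ is small.

(b) Take $N=e^{2\Phi}$. When $\Phi\ge1$ we have $L\le(\alpha+6\beta)\Phi^{3/2}$. By \eqref{weights}, condition \eqref{contr} holds if we fix $\lambda\ge\lambda_0$ with $\lambda^2\ge2C_0(\alpha+6\beta)$. We are free to decrease $\delta$. By comparison with an ordinary differential equation, we may thus assume that $|\bar z|\le\varrho+1$ for all $\sigma$. Then $\|e^{-\Phi}z\|\le C$ uniformly for large $\sigma$. Moreover $L\le C\sigma^{3/2}$, $|\nabla\Phi|\le C\sigma$ and $\Phi\ge\sigma/C$. For $\sigma$ large, \eqref{moser} with $R=1/\sigma$ gives $|z|\le C(\sigma^{3/2}e^{\Phi}+\varrho)\le e^{2\Phi}$ outside $\omega_1$.
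\end{proof}

\section{Bang-bang interpolation for the boundary control problem}\label{sec3}

Let $I=(a,b)\subset(0,1)$ and $T'>0$. We parametrize the lateral boundary of $I\times(0,T')$ by $\Gamma:=[-T',T']$. A point $\gamma<0$ stands for $(a,-\gamma)$, and a point $\gamma>0$ stands for $(b,\gamma)$. Thus $\Gamma$ runs down the left side and then up the right side. A \emph{lateral datum} is a bounded piecewise continuous function on $\Gamma$, extended by zero to $\R$. Solutions with such Dirichlet data are the bounded solutions given by the Green and Poisson kernels of $I$ and Duhamel's formula.

\subsection{The linear equation}

For a bounded measurable potential $A$, let $z[k]$ solve $\partial_tz-\partial_{xx}z+Az=0$ in $I$, with zero initial state and lateral datum $k$. The next lemma is a version of the theorem of Karlin and McGregor \cite{KM} for lateral data.

\begin{lemma}\label{lemTP}
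Let $\Gamma_1,\dots,\Gamma_n$ be subintervals of $\Gamma$ with disjoint interiors, numbered from left to right. For each $j$, let $k_j\ge0$ be a lateral datum which vanishes outside $\Gamma_j$ and is not a.e.\ zero. Then
$$
\det\big(z[k_j](x_i,T')\big)_{1\le i,j\le n}>0\qquad\textrm{for all }a<x_1<\dots<x_n<b.
$$
\end{lemma}

\begin{proof}
Assume first that each $k_j$ is continuous, with compact support in $\operatorname{int}\Gamma_j\setminus\{0\}$. Then $z_j:=z[k_j]$ is continuous up to the boundary. It vanishes for $t\le t_j:=\inf\{|\gamma|:k_j(\gamma)>0\}$, and $t_j<T'$. On the simplex $\Xi:=\{a<x_1<\dots<x_n<b\}$, the function $W(x,t):=\det(z_j(x_i,t))$ solves
$$
\partial_tW-\Delta_xW+\Big(\sum_{i=1}^nA(x_i,t)\Big)W=0,\qquad W(\cdot,0)=0.
$$
We prove by induction on $n$ that $W\ge0$, and that $W>0$ in $\Xi$ for $t>t_*:=\max_jt_j$. The empty determinant equals $1$.

The function $W$ vanishes on the faces $x_i=x_{i+1}$. On the face $x_n=b$, the last row of the matrix is $(k_j(t))_j$, and it has at most one nonzero entry. If this entry has index $j<n$, then $k_n$ is supported in $\{\gamma>t\}$. In that case $z_n(\cdot,t)=0$ and $W=0$. So in all cases
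$$
W=k_n(t)\,W'\qquad\textrm{on }\{x_n=b\},
$$
where $W'$ is the minor obtained by deleting the last row and column. In the same way, $W=k_1(-t)W''$ on $\{x_1=a\}$, where $W''$ is obtained by deleting the first row and column. These boundary values are nonnegative by induction. The maximum principle gives $W\ge0$.

Let $j$ be such that $t_j=t_*$. There is a sequence $(\gamma_l)$ of constant sign with $k_j(\gamma_l)>0$, $|\gamma_l|>t_*$ and $|\gamma_l|\to t_*$. Suppose that $\gamma_l>0$, the other case being symmetric. Then $j=n$, since otherwise $t_n>t_*$. By induction $W'>0$ at time $\gamma_l$. Hence $W(\cdot,\gamma_l)$ is positive at some point of $\partial\Xi$, and by continuity at some point of $\Xi$. The strong maximum principle gives $W>0$ in $\Xi$ for all $t>\gamma_l$. This closes the induction.

For general $k_j$, an approximation in $L^1$ by uniformly bounded data of the previous kind shows that the determinant is nonnegative. Now write $k_j=\tilde k_j+(k_j-\tilde k_j)$, where $0\le\tilde k_j\le k_j$ and $\tilde k_j\not\equiv0$ is of the previous kind. Expanding by multilinearity gives a sum of nonnegative terms, one of which is positive.
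\end{proof}

\subsection{The semilinear equation}

Assume \ref{Hm}. For $u\in H^1_0(0,1)$, let $w[u,h]$ solve $\partial_tw-\partial_{xx}w+g(w)=0$ in $I$, with initial state $u|_I$ and lateral datum $h$. If an endpoint of $I$ is $0$ or $1$, we only consider data which vanish on the corresponding side. The other endpoints are called \emph{controlled}. Let $\zeta$ be smooth on $\overline I$ and zero near the controlled endpoints. We use three standard facts, valid on any bounded time interval $[0,T^*]$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} If $|u|\le M$ and $|h|\le M$, then $w$ exists on $[0,T^*]$ and $|w|\le C(M,T^*)$. This follows by comparison with $\pm m(t)$, where $m'=Cm\ln(2+m)$.
\item\label{P2} If $u_l\to u$ in $H_0^1$, and $h_l\to h$ in $L^1$ with a uniform bound, then $\zeta w[u_l,h_l]\to\zeta w[u,h]$ in $\Y_{T^*}$. Indeed, the solutions converge in $L^2$ by Gronwall's lemma, and the local energy estimates apply to their difference.
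\item\label{P3} Under the bounds of \ref{P1}, we have $|\partial_xw|\le C(M,T^*,t_0,\zeta)$ for $0<t_0\le t\le T^*$, on a fixed neighborhood of $\operatorname{supp}\zeta$ in $\overline I$.
\end{enumerate}
Fix $u$ and points $x_1<\dots<x_n$ in $I$, and set
$$
\Ec(h):=\big(w[u,h](x_i,T')\big)_{1\le i\le n}\in\R^n .
$$

\begin{lemma}\label{lemsign}
Suppose that $\Gamma$ can be split into at most $n$ intervals, on each of which $h-h'$ is either nonnegative or nonpositive. If $\Ec(h)=\Ec(h')$, then $h=h'$ a.e.
\end{lemma}

\begin{proof}
We have $w[u,h]-w[u,h']=z[h-h']$ for a bounded potential $A$, given by the difference quotient of $g$. If $h\neq h'$, then $h-h'=\sum_{j=1}^{n'}\pm k_j$, with $1\le n'\le n$ and $k_j$ as in Lemma~\ref{lemTP}. The relations $\sum_j\pm z[k_j](x_i,T')=0$ for $i\le n'$ contradict that lemma.
\end{proof}

Let $h$ be a lateral datum with $\sup|h|<M$. Let $\Gamma'=[\gamma_-,\gamma_+]$ be a subinterval of the controlled part of $\Gamma$, and put
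$$
\Theta:=\{\tau\in\R^n:\gamma_-\le\tau_1\le\dots\le\tau_n\le\gamma_+\},\qquad\tau_0:=\gamma_-,\quad\tau_{n+1}:=\gamma_+ .
$$
For $\tau\in\Theta$, define
$$
h_\tau:=(-1)^jM\ \textrm{ on }(\tau_j,\tau_{j+1})\quad(0\le j\le n),\qquad h_\tau:=h\ \textrm{ outside }\Gamma'.
$$

\begin{prop}\label{propBB}
There is exactly one function of the form $h_\tau$, $\tau\in\Theta$, such that $\Ec(h_\tau)=\Ec(h)$. We call it the \emph{principal representation} of $h$ on $\Gamma'$.
\end{prop}

\begin{proof}
We may assume that $\gamma_-<\gamma_+$. The map $\Psi(\tau):=\Ec(h_\tau)$ is continuous on $\Theta$ by \ref{P2}.

\emph{Uniqueness.} Let $\Psi(\tau)=\Psi(\tau')$, with $\tau_1\le\tau_1'$ say. The difference $h_\tau-h_{\tau'}$ vanishes outside $\Gamma'$ and on $(\tau_0,\tau_1)$. On each of the $n$ remaining intervals $(\tau_j,\tau_{j+1})$, we have $(-1)^j(h_\tau-h_{\tau'})\ge0$. Lemma~\ref{lemsign} gives $h_\tau=h_{\tau'}$.

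\emph{Existence.} By the first part, $\Psi$ is injective on $\operatorname{int}\Theta$. By invariance of domain, $\Psi(\operatorname{int}\Theta)$ is open in $\R^n$. Pick $\tau^*\in\operatorname{int}\Theta$ and put $k^\theta:=(1-\theta)h_{\tau^*}+\theta h$.

Let $0<\theta\le1$ and $\tau\in\partial\Theta$. At most $n$ of the intervals $(\tau_j,\tau_{j+1})$ are non-empty. On each of them $h_\tau-k^\theta$ has a strict sign, because $|k^\theta|<M$. This difference vanishes outside $\Gamma'$. Lemma~\ref{lemsign} therefore shows that $\Ec(k^\theta)\notin\Psi(\partial\Theta)$. Consequently
$$
\{\theta\in[0,1]:\Ec(k^\theta)\in\Psi(\operatorname{int}\Theta)\}=\{\theta\in[0,1]:\Ec(k^\theta)\in\Psi(\Theta)\}.
$$
This set is open and closed in $[0,1]$ and contains $0$. Hence it contains $1$.
\end{proof}

\section{Contraction of the set of null controls in dimension one}\label{sec4}

In this section $\Omega=(0,1)$, and $g$ satisfies \ref{H2} or \ref{Hm}. For $s\ge s_0$, we denote by $\Z_s(u_0,T)$ the zero set of $E(s,\cdot)$, with the topology of $\A(s)$. It embeds continuously in $\Z(u_0,T)$. Let $\A_0(s)$ be the space $\A(s)$ for $u_0=0$. We need only the following properties of the weights of \cite{LM}.
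\begin{enumerate}[label=(W\arabic*)]
\item\label{W1} The weights are continuous on $\overline\Omega\times[0,T)$ and nondecreasing in $t$ near $T$. They satisfy $1\le\rho_0\le\rho$ and $\rho_0\le C(T-t)^{3/2}\rho$.
\item\label{W2} The operator $(Y,F)\mapsto\partial_tY-\partial_{xx}Y-F1_\omega$ maps $\A_0(s)$ onto $L^2(\rho_0):=\{B:\rho_0B\in L^2(Q_T)\}$. This is \cite[Theorem 2]{LM} with zero potential.
\end{enumerate}

Choose an increasing sequence $\omega_1\subset\omega_2\subset\cdots$ of finite unions of compact intervals in $\omega$, such that every compact subset of $\omega$ lies in one of them. Let $\mathcal T_m$ be the set of pairs $(y,T)\in\Y\times[2/m,m]$ such that
$$
|y|\le m,\qquad \F(y)=0\ \textrm{ outside }\omega_m,\qquad y(t)=0\ \textrm{ for }t\ge T-1/m .
$$
Put $\Nc_m:=\{(y(0),T):(y,T)\in\mathcal T_m\}\subset\Nc$. Both families increase with $m$. We first reduce the problem to these sets.

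\begin{lemma}\label{lemtame}
\emph{(i)} Every compact set $K\subset\Z(u_0,T)$ can be deformed, within $\Z(u_0,T)$, into $\{y:(y,T)\in\mathcal T_m\}$ for some $m$. The same holds in $\Z_s(u_0,T)$.

\emph{(ii)} Every point of $\Nc$ is interior to some $\Nc_m$.
\end{lemma}

\begin{proof}
(i) We begin by gaining some time. The set $K$ is bounded in $L^\infty$, and $y(\eps)\to u_0$ in $H^1_0(\Omega)$ as $\eps\to0$, uniformly for $y\in K$. If $\eps_0<T/2$ is small enough, Proposition~\ref{propC}(a) allows us to define
$$
y_\eps:=y(\cdot+\eps)+\Cc_{T/2}\big(y(\cdot+\eps),\,u_0-y(\eps)\big),\qquad0\le\eps\le\eps_0 .
$$
This trajectory starts from $u_0$ and vanishes for $t\ge T-\eps$. It is continuous in $(\eps,y)$ and equals $y$ for $\eps=0$. By \ref{W1}, the left translations in time are uniformly bounded on the weighted $L^2$ spaces, and hence strongly continuous by density. So this deformation is also continuous in $\Z_s(u_0,T)$. From now on all trajectories vanish on a fixed neighborhood of $T$, and the two topologies agree on them.

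We may thus assume that the elements of $K$ vanish for $t\ge T_1:=T-\eps_0$. For $y\in K$ with control $f$, and for $\theta\in[0,1]$, let $y^\theta$ solve \eqref{heat} with the control $f-\theta f1_{\omega\setminus\omega_j}$. As $j\to\infty$, this perturbation tends to zero in $L^2$, uniformly on $K$. For $j$ large, $y^\theta$ therefore exists on $[0,T_1]$ and $\|y^\theta(T_1)\|_\infty$ is uniformly small. The homotopy
$$
(\theta,y)\longmapsto y^\theta*_{T_1}\Cc_{\eps_0/2}(0,y^\theta(T_1))
$$
starts from the inclusion of $K$. It ends in $\{y:(y,T)\in\mathcal T_m\}$ for $m$ large.

(ii) Let $(u_0,T)\in\Nc$. By (i) there is $(y,T)\in\mathcal T_m$ with $y(0)=u_0$. For $(u,\tilde T)$ close to $(u_0,T)$, the pairs $(y+\Cc_{T/2}(y,u-u_0),\tilde T)$ all lie in a single set $\mathcal T_{m'}$.
\end{proof}

The central step is to deform the elements of $\mathcal T_m$ into trajectories which depend only on the data.

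\begin{prop}\label{propH}
For every $m\ge2$ there are $m'>m$ and continuous maps $H_m:[0,1]\times\mathcal T_m\to\Y$ and $S_m:\Nc_m\to\Y$ such that
$$
H_m(0,y,T)=y,\qquad H_m(1,y,T)=S_m(y(0),T).
$$
For every $\theta$, the trajectory $H_m(\theta,y,T)$ starts from $y(0)$, and $(H_m(\theta,y,T),T)\in\mathcal T_{m'}$.
\end{prop}

\begin{proof}
Let $(y,T)\in\mathcal T_m$. Put $u_0=y(0)$, $T'=T-1/m\ge1/m$ and $\delta=1/(2m)$.

\smallskip\noindent
{\bf First case: \ref{H2} holds.} Apply Proposition~\ref{propC}(b) with $\varrho=m$. It suffices to set $S_m(u_0,T):=\Cc_\delta(0,u_0)$ and $H_m(\theta,y,T):=y*_t\Cc_\delta(0,y(t))$, where $t=(1-\theta)T'$.

\smallskip\noindent
{\bf Second case: \ref{Hm} holds.} Let $M=m+1$, and let $n$ be an integer to be fixed below. Let $I$ be one of the finitely many components of $\Omega\setminus\omega_m$, and let $x_1,\dots,x_n$ divide $I$ into equal parts. The controlled part $[\gamma_0,\gamma_1]$ of $\Gamma$ is $[-T',T']$, $[0,T']$ or $[-T',0]$. If $h$ is the lateral trace of $y$, then $y=w[u_0,h]$ on $I$ and $\Ec(h)=0$.

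Let $h^\theta$ be the principal representation of $h$ on $[\gamma_0,\gamma_0+\theta(\gamma_1-\gamma_0)]$. Then $h^0=h$. The function $h^1$ does not involve $h$: it is the only bang-bang datum of the prescribed form with $\Ec(h^1)=0$. So it depends only on $(u_0,T)$.

The map $(\theta,y,T)\mapsto h^\theta\in L^1(\R)$ is continuous. Indeed, along a convergent sequence of parameters, any subsequence has a further subsequence whose switching points converge. By \ref{P2}, the limit datum satisfies $\Ec=0$ for the limit parameters. By uniqueness, it is the principal representation. The same argument shows that $h^1$ is continuous in $(u_0,T)\in\Nc_m$.

Let $w^\theta$ equal $w[u_0,h^\theta]$ on each component $I$. Choose a smooth $\zeta:\overline\Omega\to[0,1]$ which vanishes near $\omega_m$, with $1-\zeta\in C_c^\infty(\omega)$. Let $\hat y:=\chi(t)e^{t\Delta}u_0$, where $\chi$ is smooth, $\chi(0)=1$ and $\chi(t)=0$ for $t\ge1/m$. Define
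$$
y^\theta:=\zeta w^\theta+(1-\zeta)\big((1-\theta)y+\theta\hat y\big).
$$
By \ref{P2}, $y^\theta\in\Y_m$ depends continuously on $(\theta,y,T)$. It starts from $u_0$, and $\F(y^\theta)=0$ outside $\operatorname{supp}(1-\zeta)$. By \ref{P1}, it is bounded by a constant independent of $(\theta,y,T)$ and $n$. Moreover $y^0=y$, and $y^1$ is a continuous function of $(u_0,T)$.

At time $T'$ we have $y^\theta(T')=\zeta w^\theta(T')$, and $w^\theta(T')$ vanishes at all the points $x_i$. By \ref{P3}, for $n$ large,
$$
\|y^\theta(T')\|_\infty\le C/n,
$$
where $C$ is independent of $(\theta,y,T)$ and $n$. We fix $n$ so that $C/n$ is smaller than the radius $\varrho$ of Proposition~\ref{propC}(a). Then
$$
H_m(\theta,y,T):=y^\theta*_{T'}\Cc_\delta(0,y^\theta(T'))
$$
has the required properties for $m'$ large, and its value at $\theta=1$ defines $S_m$.
\end{proof}

We also need the local structure of the zero set of $E$.

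\begin{lemma}\label{lemsub}
For every $s\ge s_0$, the map $\mathcal R(y,f):=\F(y)-f1_\omega$ is a $C^1$ submersion from $\A(s)$ to $L^2(\rho_0)$.
\end{lemma}

\begin{proof}
The norm of $\A_0(s)$ controls both $\|Y\|_\infty$ and $\|\rho Y\|_{L^2(Q_T)}$, and $g'$ is locally uniformly continuous. Hence $\mathcal R$ is $C^1$, with
$$
\mathcal R'(y,f)(Y,F)=\partial_tY-\partial_{xx}Y-F1_\omega+g'(y)Y .
$$
The last term defines a compact operator. This follows from the compactness of the embedding $\Y_T\subset L^2(Q_T)$ and from $\rho_0\le C(T-t)^{3/2}\rho$. By \ref{W2}, $\mathcal R'(y,f)$ is a compact perturbation of a surjective operator, so its range is closed.

This range contains every $B\in L^2(Q_T)$ which vanishes for $t>T-\eps$, for some $\eps>0$. To see this, solve the equation without control up to $T-\eps$. Then drive the state to zero at time $T-\eps/2$, which is possible for any bounded potential \cite{FI}. These functions $B$ are dense in $L^2(\rho_0)$, so $\mathcal R'(y,f)$ is onto.
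\end{proof}

The two main results in dimension one follow.

\begin{theorem}\label{th1}
Let $\Omega=(0,1)$. Let $g\in C^1(\R)$ with $g(0)=0$ satisfy \ref{H2} or \ref{Hm}, and let $(u_0,T)\in\Nc$.

\emph{(i)} Every compact subset of $\Z(u_0,T)$ can be contracted to a point in $\Z(u_0,T)$. In particular, $\Z(u_0,T)$ is path connected and all its homotopy groups vanish.

\emph{(ii)} For every $s\ge s_0$, the zero set of $E(s,\cdot)$ is a non-empty contractible $C^1$ submanifold of $\A(s)$. It is homeomorphic to $\ell^2$.
\end{theorem}

\begin{proof}
Apply to a compact set the deformation of Lemma~\ref{lemtame}(i), and then the homotopy $H_m(\cdot,\cdot,T)$. The result is the single point $S_m(u_0,T)$. This proves (i).

The trajectories $H_m(\theta,y,T)$ vanish for $t\ge T-1/m'$. So the same argument shows that $\Z_s(u_0,T)$ is non-empty and that its compact subsets can be contracted in it. By Lemma~\ref{lemsub}, $\Z_s(u_0,T)=\mathcal R^{-1}(0)$ is a $C^1$ submanifold of a separable Hilbert space. It has infinite dimension, since each $Y\in C_c^\infty(q_T)$ gives a tangent vector. A path connected metrizable Hilbert manifold with trivial homotopy groups is contractible \cite{Pal}. Finally, two separable metrizable manifolds modeled on $\ell^2$ which have the same homotopy type are homeomorphic \cite{Hen}.
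\end{proof}

\begin{theorem}\label{th2}
Let $\Omega=(0,1)$, and let $g\in C^1(\R)$ with $g(0)=0$ satisfy \ref{H2} or \ref{Hm}. Then $\Nc$ is open and there exists a continuous control law.
\end{theorem}

\begin{proof}
With the notation of Proposition~\ref{propH}, define $m_1=2$ and $m_{j+1}=m_j'$. By Lemma~\ref{lemtame}(ii), the open sets $V_j:=\operatorname{int}\Nc_{m_j}$ increase to $\Nc$. Let $(\pi_j)$ be a locally finite partition of unity subordinate to this cover, and put $\mathsf n:=1+\sum_jj\pi_j$. This function is continuous on $\Nc$, and $\mathsf n(u_0,T)\le j+1$ implies $(u_0,T)\in V_j$. On the closed subset $\{j\le\mathsf n\le j+1\}$ of $\Nc$, define
$$
S(u_0,T):=H_{m_{j+1}}\big(\mathsf n(u_0,T)-j,\ S_{m_j}(u_0,T),\ T\big)\in\Z(u_0,T).
$$
Where $\mathsf n=j+1$, the two definitions both give $S_{m_{j+1}}(u_0,T)$. These closed sets form a locally finite cover of $\Nc$, so $S$ is continuous. The required law is $\F\circ S$.
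\end{proof}

\section{A counterexample in dimension two}\label{sec5}

Let now $\Omega$ be the unit disc, with polar coordinates $(r,\vartheta)$, and let $\Omega^+:=\Omega\cap\{x_1>0\}$. Let $\mu_2$ be the second Dirichlet eigenvalue of $-\Delta$. Let $\phi$ be the positive multiple of $J_1(\sqrt{\mu_2}\,r)\cos\vartheta$ with $\|\phi\|_{L^2(\Omega)}=1$. In $\Omega^+$, this eigenfunction is comparable to $x_1(1-r)$. We take
\begin{equation}\label{AC}
g(y)=y^3-\mu y,\qquad\mu=\mu_2+\kappa,\qquad\omega=B_\eps:=\{|x|<\eps\},
\end{equation}
with $\kappa>0$ and $0<\eps\le1/2$. We write $v^\star(x_1,x_2):=v(-x_1,x_2)$, and we say that $v$ is \emph{odd} if $v^\star=-v$. If $u_0$ is odd, then $\iota(y):=-y^\star$ is a continuous involution of $\Z(u_0,T)$.

We first drive an odd state to zero along a path of steady states which breaks the symmetry. The use of such paths goes back at least to \cite{CT}, and we follow the stepwise version of \cite{PZ}.

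\begin{lemma}\label{lemsteady}
There is $\kappa_0>0$ with the following property. For each $\kappa\in(0,\kappa_0]$ there is an odd $u_0\in C^2(\overline\Omega)\cap H^1_0(\Omega)$, independent of $\eps$, such that $|u_0|\le1$ and $u_0\ge a\phi$ in $\Omega^+$ for some $a>0$. For each $\eps$, the set $\Z(u_0,T)$ is non-empty when $T$ is large.
\end{lemma}

\begin{proof}
We construct the steady states among the functions which are even in $x_2$. In this class, the kernel of $-\Delta-\mu_2$ is $\R\phi$. Let $\Pi$ be the orthogonal projection onto $\phi^\perp$, and let $R_\kappa:=(-\Delta-\mu)^{-1}\Pi$. This operator is bounded from $L^2$ to $H^2\cap H_0^1$, uniformly for small $\kappa$.

Consider the radial functions $G^0:=R_\kappa(1_\omega/|\omega|)$. By duality they are bounded in $L^2$, uniformly in $\kappa$ and $\eps$. Their Laplacians are then bounded in $L^1$. So they are bounded in $W_0^{1,p}$ for every $p<2$, and relatively compact in $L^6$. No limit point is zero, because $(-\Delta-\mu)G^0$ is a probability measure supported in $\overline{B_{1/2}}$. Hence $\int(G^0)^2\phi^2$ is bounded below. Let $G$ be the positive multiple of $G^0$ with $3\int G^2\phi^2=1$. It is bounded in $L^6$, uniformly in $\kappa$ and $\eps$.

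For $(p,q)\in\R^2$, let $u=\sqrt\kappa\,(p\phi+qG+w)$. Then $-\Delta u+g(u)$ is a multiple of $1_\omega$ as soon as
\begin{equation}\label{LS}
w=-\kappa R_\kappa\big((p\phi+qG+w)^3\big),\qquad\mathcal B(p,q):=-p+\int_\Omega(p\phi+qG+w)^3\phi=0 .
\end{equation}
Put $c_\phi:=\int\phi^4$, and let $(p,q)$ range over a fixed disc whose interior contains the ellipse $c_\phi p^2+q^2=1$. For small $\kappa$, the contraction principle gives a unique solution $w(p,q)$ of the first equation in the unit ball of $L^6$. It is smooth in $(p,q)$. It is $O(\kappa)$ together with its derivatives of order at most two, uniformly in $\eps$.

By uniqueness, $w(-p,q)=w(p,q)^\star$ and $w(-p,-q)=-w(p,q)$. Thus $\mathcal B$ is odd in $p$, and
$$
\mathcal B(p,q)=p\,\big(c_\phi p^2+q^2-1+O(\kappa)\big),
$$
where the remainder is $O(\kappa)$ in $C^1$. For $\kappa\le\kappa_0$, with $\kappa_0$ independent of $\eps$, the zero set of $\mathcal B$ therefore contains the axis $p=0$ and a closed curve near the ellipse. This curve passes through a point $(p_*,0)$ with $p_*$ close to $c_\phi^{-1/2}$. Let $u_0$ be the corresponding state. It does not involve $G$, so it is independent of $\eps$.

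The function $w(p_*,0)$ is odd and vanishes on $\partial\Omega$. By elliptic regularity it is $O(\kappa)$ in $C^2(\overline\Omega)$. Hence $|w(p_*,0)|\le C\kappa|x_1|(1-r)\le C'\kappa|\phi|$. After decreasing $\kappa_0$, this gives the stated bounds on $u_0$.

Follow the curve from $(p_*,0)$ to the axis $p=0$, and then the axis to the origin. We obtain a path of stationary trajectories from $u_0$ to $0$, continuous in $H^2\subset L^\infty$. Choose finitely many states along it, from $u_0$ to $0$, with consecutive ones close in $L^\infty$. By Proposition~\ref{propC}(a), two consecutive states $u,u'$ are joined in time $1$ by the trajectory $u'+\Cc_1(u',u-u')$. Concatenating these trajectories finishes the proof.
\end{proof}

From now on $\kappa$ and $u_0$ are fixed. We shall use the Keller--Osserman bound. Let $R\le1$, and let $y$ be continuous on $(\overline\Omega\cap\overline{B(x_0,R)})\times[0,T]$. Suppose that $\F(y)=0$ in the interior, that $y=0$ on $\partial\Omega$ and that $y(0)=u_0$. Then
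\begin{equation}\label{KO}
|y(x_0,t)|\le\sqrt{8+\mu}\,/R\qquad(0\le t\le T).
\end{equation}
Indeed, $\sqrt{8+\mu}\,R/(R^2-|x-x_0|^2)$ is a stationary supersolution. It is larger than $1$ and infinite on $\partial B(x_0,R)$.

The next lemma shows that odd controls have almost no effect when $\eps$ is small. It reflects the removability of isolated boundary singularities for a cubic absorption in the plane \cite{GV}. We prove it with an explicit barrier.

\begin{lemma}\label{lemodd}
There is $\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and all $T>0$. Let $y$ be odd and continuous on $(\overline\Omega\setminus B_{2\eps})\times[0,T]$. Suppose that $\F(y)=0$ in the interior, that $y=0$ on $\partial\Omega$ and that $y(0)=u_0$. Then $y(T)\not\equiv0$.
\end{lemma}

\begin{proof}
Decrease $a$ so that $a^2\|\phi\|^2_\infty\le\kappa/2$. Put $r_1:=4\eps$ and $c:=\cos\vartheta$. We work in $D:=\Omega^+\cap\{r>r_1\}$, where $0<c\le1$.

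By \eqref{KO}, we have $|y|\le C/\eps$ for $3\eps\le r\le5\eps$. The local gradient estimate, applied to $\eps y(\eps x,\eps^2t)$, gives $|\nabla y|\le C\eps^{-2}$ on $\{r=r_1\}$. It holds up to $t=0$ because $u_0\in C^2$. Since $y=0$ for $x_1=0$, there is a constant $A_0$, independent of $\eps$, $T$ and $y$, such that
\begin{equation}\label{circle}
|y|+a\phi\le\frac{A_0\,c}{2r_1}\qquad\textrm{on }\Omega^+\cap\{r=r_1\}.
\end{equation}

Fix $b\in(0,1/256]$ with $bA_0^2\le1/2$. For $r\ge r_1$, define
$$
A(r):=\big(A_0^{-2}+2b\ln(r/r_1)\big)^{-1/2},\qquad V_0:=\frac{Ac-bA^3c^3}{r}.
$$
Then $rA'=-bA^3$ and $Ac/(2r)\le V_0\le Ac/r$. We use the identities
$$
r^3\Delta(v/r)=(r\partial_r-1)^2v+\partial_\vartheta^2v,\qquad(\partial_\vartheta^2+1)c^3=6c-8c^3 .
$$
They give
$$
r^3\Delta V_0=bA^3c\,(3bA^2-4)+bA^3c^3\,(8-6bA^2-15b^2A^4)\le8bA^3c^3 .
$$
Hence $\Delta V_0\le64bV_0^3\le V_0^3/4$.

Put $\varsigma:=2\mu\sup_{r_1\le r\le1}rA(r)$. Treating $r\le\sqrt{r_1}$ and $r\ge\sqrt{r_1}$ separately, we see that $\varsigma\to0$ as $\eps\to0$. Let $V:=V_0+\varsigma c$ and $r_0:=(2\mu)^{-1/2}<1$, and take $\eps$ small enough that $r_1<r_0/2$. For $r_1\le r\le r_0$,
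\begin{equation}\label{superV}
\Delta V+\mu V\le\frac{V_0^3}4+\frac{\mu Ac}{r}+\mu\varsigma c-\frac{\varsigma c}{r^2}\le\frac{V^3}4 .
\end{equation}

Let $\zeta(r)\in[0,1]$ be smooth, equal to $1$ for $r\le r_0/2$ and to $0$ for $r\ge r_0$. Set $\underline y:=a\phi-\zeta V$. Since $(u-v)^3\le u^3-v^3/4$ for $v\ge0$, we have in $D$
$$
-\Delta\underline y+g(\underline y)\le-\frac\kappa2a\phi+\Big[\Delta(\zeta V)+\mu\zeta V-\frac{(\zeta V)^3}4\Big].
$$
The bracket is nonpositive for $r\le r_0/2$ by \eqref{superV}, and it is zero for $r\ge r_0$. In between, it is at most $C(A(r_0/2)+\varsigma)c$, while $\phi\ge c/C$. Since $A(r_0/2)+\varsigma\to0$ as $\eps\to0$, the function $\underline y$ is a subsolution in $D$ for $\eps\le\eps_0$.

We have $\underline y\le y$ at $t=0$, and also on $\{r=r_1\}$ by \eqref{circle}. Both functions vanish on the rest of $\partial D$. By comparison, $y(T)\ge a\phi>0$ in $\Omega^+\cap\{r\ge r_0\}$.
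\end{proof}

The Borsuk--Ulam theorem turns this symmetry breaking into a topological obstruction.

\begin{theorem}\label{th3}
Let $\Omega$ be the unit disc, and let $g$ and $\omega$ be given by \eqref{AC}, with $0<\kappa\le\kappa_0$ and $0<\eps\le\eps_0(\kappa)$. Let $u_0$ be the odd state of Lemma~\ref{lemsteady}.

\emph{(i)} The set $\Z(u_0,T)$ is non-empty for all large $T$, and it never contains an odd control.

\emph{(ii)} Whenever $\Z(u_0,T)\neq\emptyset$, there are $k\ge0$ and a continuous map $\mathbb S^k\to\Z(u_0,T)$ which is not homotopic to a constant.

\emph{(iii)} There is no continuous control law.
\end{theorem}

\begin{proof}
Let $D_\eps:=(\overline\Omega\setminus B_{2\eps})\times[0,T]$. If $y\in\Z(u_0,T)$, then $g(y)\in L^\infty(0,T;L^q(\Omega))$ for every $q<\infty$. So $y$ is continuous away from $\overline\omega$, up to $\partial\Omega$ and $t=0$. Thus (i) follows from Lemmas~\ref{lemsteady} and~\ref{lemodd}.

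Fix $T$ with $\Z(u_0,T)\ne\emptyset$. By \eqref{KO}, all its elements are bounded by the same constant on $\{r\ge3\eps/2\}$, whatever the size of the control. By the local H\"older estimates, their restrictions to $D_\eps$ have a compact closure $\mathcal K$ in $C(D_\eps)$. Each element of $\mathcal K$ solves the equation, vanishes on $\partial\Omega$, and goes from $u_0$ to $0$. By Lemma~\ref{lemodd}, none of them is odd. By compactness, there are finitely many points $P_1,\dots,P_N\in D_\eps$ such that
$$
\Lambda(y):=\big((y+y^\star)(P_i)\big)_{1\le i\le N}\neq0\qquad\textrm{for all }y\in\Z(u_0,T).
$$
Since $y+y^\star$ vanishes at $t=0$ and $t=T$, we may take the time coordinates of the $P_i$ in $(0,T']$, for some $T'<T$. The map $\Lambda$ is continuous, because convergence in $L^2$ and uniform convergence agree on $\mathcal K$. It satisfies $\Lambda\circ\iota=-\Lambda$.

(ii) Suppose that every map from a sphere to $\Z(u_0,T)$ is homotopic to a constant. Call a map $\psi:\mathbb S^k\to\Z(u_0,T)$ equivariant if $\psi(-p)=\iota(\psi(p))$. Such a map exists for $k=0$. A continuous equivariant map on $\mathbb S^k$ extends to the upper hemisphere of $\mathbb S^{k+1}$ by assumption, and then to the lower one by symmetry. We thus obtain a continuous equivariant map $\psi$ on $\mathbb S^N$. Then $\Lambda\circ\psi:\mathbb S^N\to\R^N$ is continuous and odd, and it has no zero. This contradicts the Borsuk--Ulam theorem.

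(iii) Suppose that a continuous control law exists, and let $S:\Nc\to\Y$ give the corresponding trajectories. Let $\Z'\subset\Y_{T'}$ be the set of restrictions to $[0,T']$ of the elements of $\Z(u_0,T)$. For $y\in\Z'$ and $0\le t\le T'$, the pair $(y(t),T-t)$ belongs to $\Nc$. The map
$$
(t,y)\longmapsto\big(y*_tS(y(t),T-t)\big)\big|_{[0,T']}
$$
is continuous from $[0,T']\times\Z'$ to $\Z'$. It is constant for $t=0$ and is the identity for $t=T'$. So $\Z'$ is contractible. But $\iota$ and $\Lambda$ are well defined and continuous on $\Z'$, and $\Lambda$ has no zero there. The argument of (ii) gives a contradiction again.
\end{proof}

\section{Comments}\label{sec6}

\paragraph{Critical points of $E$.}
By Lemma~\ref{lemsub}, whose proof uses no growth condition, every critical point of $E(s,\cdot)$ is a zero as soon as $s\ge s_0$. The restriction $s\ge\|g'(y)\|_\infty^{2/3}$ in \cite{LM} is thus needed only for the quantitative estimates.

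\paragraph{Consequence for iterative methods.}
Suppose that an algorithm produces controls $f_k(u_0,T)$ which are continuous on $\Nc$ for each $k$. In the setting of Theorem~\ref{th3}, they cannot converge to null controls locally uniformly on $\Nc$, since the limit would be a continuous control law. This holds for any choice of functional, weights and linearization. Theorem~\ref{th2} shows that the same nonlinearity presents no such obstruction on an interval.

\paragraph{The center of the contraction.}
Under \ref{Hm}, the main part of $S_m(u_0,T)$ is obtained by solving $n$ equations for $n$ switching times on each component of $\Omega\setminus\omega_m$. By Proposition~\ref{propBB}, these equations determine a unique boundary datum, however large $u_0$ and $g'$ are.

\paragraph{Role of the hypotheses.}
Condition \ref{Hm} is used only to ensure that bang-bang boundary data cause no blow-up. In that case the dimension enters in an essential way through Lemma~\ref{lemTP}, which needs an order on the lateral boundary. Under \ref{H2}, the contraction comes instead from global controllability with continuous dependence on the datum.

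\section{Conclusions}\label{sec7}

On an interval, under \ref{H2} or \ref{Hm}, the zero set of the least-squares functional of \cite{LM} is either empty or homeomorphic to a Hilbert space, as it is for the linear heat equation. A null control can then be chosen continuously in $(u_0,T)$ wherever one exists. On the disc, for the Allen--Cahn equation in the regime of Theorem~\ref{th3}, the set of null controls can have nontrivial topology, and no such choice is possible.

Several questions remain open. The proof of Theorem~\ref{th3} does not identify the dimension $k$ of the essential sphere. In particular, we do not know whether $\Z(u_0,T)$ is disconnected for $T$ close to the minimal control time. Nor does that proof exclude a choice of control which is continuous in $u_0$ for one fixed $T$. In dimension one, we do not know whether Theorem~\ref{th1} extends to nonlinearities which satisfy neither \ref{H2} nor \ref{Hm}, such as $g(r)=-r^2$ or the cubic source of \cite{LW}.

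\end{document}
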